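# Follow the Largest Near-Clique: A Short Proof of Cost-Free Fairness in Online Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation clustering asks for a partition of a graph that cuts few edges and encloses few non-edges. In its fair online version, nodes arrive one by one, no protected group may exceed a prescribed share of a cluster, and each node should rarely change cluster. Balkanski, Chatzitheodorou and Maggiori (2025) proved that one can maintain an approximately fair, constant-factor approximate clustering with logarithmic worst-case recourse per node. We give a short proof of this theorem that relies on no earlier result. Our algorithm records every neighborhood that is a near-clique, and each node follows a roughly largest recorded set in which it is adjacent to at least half of the nodes. Fairness and low recourse are then nearly immediate, and the competitive ratio needs one lemma. Both bounds also improve in their dependence on the fairness parameters.

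**Keywords:** correlation clustering, fairness, online algorithms, recourse

## 1. Introduction

When a clustering is used to make decisions about people, low cost is not the only requirement. No protected group should be over-represented in a cluster, and a person's assignment should not be revised again and again as others enter the system. These requirements pull in different directions, since a single arrival can make a cluster unfair and the next one can make it fair again.

We consider this tension in correlation clustering (Bansal et al., 2004), where edges join similar nodes and a partition pays for each similar pair it separates and each dissimilar pair it joins. Nodes carry colors, and color $i$ may make up at most an $a_i$ fraction of any non-singleton cluster. A clustering is $\rho$-fair if it meets these caps up to a factor $1+\rho$. Let $a=\min_i a_i$. Offline, Ahmadian and Negahbani (2023) round a linear program to obtain a $\rho$-fair clustering whose cost is $O(1/(\rho a))$ times the fair optimum.

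Online, irrevocable decisions force a competitive ratio of $\Omega(n)$ even without colors (Mathieu et al., 2010). Cohen-Addad et al. (2022) showed that a constant ratio is attainable if each node may change cluster $O(\log n)$ times, and that this much recourse is necessary. Balkanski et al. (2025), the work closest to ours, simplified that argument and added $\rho$-fairness. With the best choice of parameter, their Theorems 1 and 4 give recourse $O(\log n/(\rho a))$ and competitive ratio $O(1/(\rho^4a^5))$.

Their proof, the only one we know for the fair problem, is still long. The algorithm recomputes the agreement decomposition of Cohen-Addad et al. (2021) after every arrival and repairs it twice, once for stability and once for fairness. The analysis imports the approximation guarantee and eleven structural properties of that decomposition. It then takes some twenty lemmas, which trace the history of each cluster, charge edges to past decompositions, and treat low degrees separately. This leads to the following question.

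*Can fairness, low recourse and a constant competitive ratio be obtained directly, without tracking an evolving offline solution?*

We show that they can.

**Theorem** *Let $\rho\in(0,1]$ and $a=\min_i a_i>0$. There is a deterministic polynomial-time online algorithm whose clustering, after every arrival, is $\rho$-fair and costs $O(1/(\rho a))$ times the optimal fair cost, and in which every node changes cluster $O(\log n/\rho)$ times.*

For constant $\rho$ and $a_i$, this is the main theorem of Balkanski et al. (2025). (If $\rho>1$, use $\rho=1$.) The ratio now has the same order as the offline bound above, and the recourse no longer depends on $a$. With no colors, we recover the upper bound of Cohen-Addad et al. (2022).

**Technical overview.** Neighborhoods change over time, but adjacencies among nodes that have already arrived do not. We therefore keep frozen copies, called *seeds*, of all neighborhoods that are near-cliques. A node *sees* a seed if it is adjacent to at least half of it, a relation that never changes. Each node follows the largest seed it sees, where sizes are rounded to powers of $1+\epsilon$ and ties go to the oldest seed. A node thus switches only to a larger rounded size, which bounds the recourse. The followers of a seed form a cluster until the first time they are unfair or too numerous, and are singletons from then on. This guarantees fairness.

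For the cost, consider a cluster $O$ of the fair optimum with few disagreements, and the best seed $S$ seen by any of its typical nodes. This seed is almost as large as $O$, because some neighborhood close to $O$ is itself a seed. It lies almost inside $O$, because a near-clique cannot straddle a sparse cut. So $S$ nearly equals $O$, and almost all of $O$ had already arrived when $S$ was recorded. The followers of $S$ have therefore been close to the fair set $O$ at all times since, and were never split. The optimum pays for the atypical nodes in proportion to their degrees.

Several ingredients come from earlier work. Good nodes, clean clusters, and the recovery of a cluster by a vote on one neighborhood go back to Bansal et al. (2004). Paying for recourse with multiplicative growth is the principle behind Cohen-Addad et al. (2022) and Balkanski et al. (2025). Falling back on singletons when a fairness test fails appears in Ahmadian and Negahbani (2023) and in Balkanski et al. (2025), whose Lemma 6 also counts pairs across a cut. More recently, Braverman et al. (2026) let larger clusters take nodes from smaller ones in a randomized dynamic algorithm with fast updates, and Azgor et al. (2026) obtained logarithmic recourse for the related consensus clustering problem. Our contribution is the fixed priority order on frozen seeds, and the extremal argument it makes possible.

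## 2. Problem Statement and Preliminaries

**Correlation clustering.** A clustering $\mathcal C$ of a graph $G=(V,E)$ is a partition of $V$. A pair of distinct nodes is a *disagreement* if it is an edge between two clusters or a non-edge inside a cluster. The number of disagreements is $\mathrm{cost}(\mathcal C)$. Pairs are always unordered.

**Fairness.** We are given colors $V_1,\dots,V_l\subseteq V$, which may overlap, and caps $a_1,\dots,a_l\in(0,1]$. We write $a=\min_i a_i$, with $a=1$ if there are no colors. A set $C$ is *$\rho$-fair* if
$$|C|\le 1\qquad\text{or}\qquad |C\cap V_i|\le(1+\rho)\,a_i|C|\ \text{ for all } i,$$
and it is *fair* if this holds with $\rho=0$. A clustering is fair, or $\rho$-fair, if all its clusters are.

**Online arrival.** At time $t=1,\dots,n$, node $v_t$ arrives together with its colors and its edges to earlier nodes. Let $G_t$ be the graph induced by $V^t=\{v_1,\dots,v_t\}$, and let $N_t(u)$ be the neighborhood of $u$ in $G_t$, *including $u$ itself*. After each arrival, the algorithm outputs a clustering $\mathcal C_t$ of $G_t$.

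**Competitive ratio.** Let $\mathcal O_t^{fair}$ be a fair clustering of $G_t$ of minimum cost. The algorithm is $c$-competitive if $\mathrm{cost}(\mathcal C_t)\le c\cdot\mathrm{cost}(\mathcal O_t^{fair})$ on every instance and at every time.

**Recourse.** The algorithm presents $\mathcal C_t$ by giving each node an id, so that two nodes share an id exactly when they share a cluster. The recourse of a node is the number of times its id changes after its arrival. We bound this number for all nodes under a single assignment of ids, computed online.

## 3. The Algorithm

The algorithm has one parameter $\epsilon\in(0,\rho/100]$, where $\rho\le 1$. In particular, $\epsilon\le 1/100$. It uses the following notions.

**Definition 1 (Dense sets, seeing, levels)** *Let $S$ be a nonempty subset of $V^t$.*

- *$S$ is **dense** if it contains at most $2\epsilon|S|^2$ non-edges.*
- *A node $u\in V^t$ **sees** $S$ if $|N_t(u)\cap S|\ge|S|/2$.*
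- *The **level** of $S$ is $\lfloor\log_{1+\epsilon}|S|\rfloor$.*

Once $u$ and the nodes of $S$ have arrived, none of these notions depends on $t$.

The algorithm keeps a list of dense sets, called *seeds*. New seeds are appended at the end, and no seed is ever changed or removed. One seed is *better* than another if it has a higher level, or has the same level and comes earlier in the list. This is a total order, and the comparison between two seeds never changes.

---

**Algorithm 1** The FOLLOW-THE-SEED algorithm

---

Start with an empty list of seeds. At each time $t$:

1. **Record.** For each $p\in V^t$, append the set $N_t(p)$ to the list if it is dense and not yet listed.
2. **Follow.** Each node that sees some seed *follows* the best seed it sees. Let $F_t(S)$ be the set of followers of $S$.
3. **Retire.** Permanently mark as *retired* each seed $S$ for which $F_t(S)$ is not $\rho$-fair or $|F_t(S)|>2|S|$.
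4. **Output.** The clusters of $\mathcal C_t$ are the nonempty sets $F_t(S)$ with $S$ not retired. All other nodes are singletons.

---

Step 2 ignores the marks: a retired seed stays in the list and can still be followed.

By Steps 3 and 4, every $\mathcal C_t$ is $\rho$-fair. The list has at most $t^2$ seeds at time $t$, so the algorithm runs in polynomial time. The theorem of the introduction therefore follows from Theorems 1 and 2 below, with $\epsilon=\rho/100$.

## 4. Analysis of the Recourse

In this section we bound the recourse, using only the order on seeds.

**Theorem 1** *In Algorithm 1, every node has recourse at most $2(1+\log_{1+\epsilon}n)=O(\log n/\epsilon)$.*

**Proof** Give node $v_j$ the id $k$ when it follows the $k$-th seed and that seed is not retired, and the id $-j$ otherwise. These ids represent $\mathcal C_t$.

A node that sees a seed sees it forever. So it leaves its seed only for a better seed that has just been appended. The new seed comes later in the list, so its level is strictly higher. Hence a node starts following a seed at most $1+\log_{1+\epsilon}n$ times. Its id changes only when it starts following a seed or when its current seed is retired, and each seed is retired at most once. ∎

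## 5. Analysis of the Competitive Ratio

In this section we compare the output directly with the optimal fair clustering.

**Theorem 2** *At every time $t$, Algorithm 1 satisfies $\mathrm{cost}(\mathcal C_t)\le\left(11+\frac{10}{\epsilon a}\right)\mathrm{cost}(\mathcal O_t^{fair})$.*

Fix $t$, and write $N(u)=N_t(u)$ and $\mathrm{OPT}=\mathrm{cost}(\mathcal O_t^{fair})$. Let $O(u)$ be the cluster of $u$ in $\mathcal O_t^{fair}$. Then $e(u)=|N(u)\triangle O(u)|$ is the number of disagreements of $\mathcal O_t^{fair}$ that involve $u$, so $\sum_u e(u)=2\,\mathrm{OPT}$.

**Definition 2 (Clean clusters, good nodes)** *A cluster $O\in\mathcal O_t^{fair}$ is **clean** if $\sum_{u\in O}e(u)\le\epsilon a|O|^2$. A node $u$ is **good** if $O(u)$ is clean and $e(u)\le|O(u)|/8$. Otherwise it is **bad**.*

**Lemma 3** *For every clean cluster $O$ there is a seed $S$ such that $|S\cap O|>|S|/2$, all good nodes of $O$ follow $S$ at time $t$, and $S$ is not retired by the end of time $t$.*

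We first derive the theorem and then prove the lemma.

**Proof of Theorem 2.** By Lemma 3, the good nodes of a clean cluster are together in $\mathcal C_t$. Good nodes of different clean clusters are apart, since a seed cannot have more than half of its nodes in each of two disjoint sets. So $\mathcal C_t$ and $\mathcal O_t^{fair}$ induce the same partition of the good nodes, and pairs of good nodes contribute at most $\mathrm{OPT}$ to $\mathrm{cost}(\mathcal C_t)$.

The cluster of any node $u$ in $\mathcal C_t$ has size at most $4|N(u)|$. Indeed, it is either a singleton or has size at most $2|S|$ for a seed $S$ that $u$ sees. Thus $u$ is in at most $5|N(u)|\le 5(|O(u)|+e(u))$ disagreements of $\mathcal C_t$, and
$$\mathrm{cost}(\mathcal C_t)\le \mathrm{OPT}+5\sum_{u\text{ bad}}\big(|O(u)|+e(u)\big)\le 11\,\mathrm{OPT}+5\sum_{u\text{ bad}}|O(u)|.$$

A cluster $O$ that is not clean contributes $|O|^2<\sum_{u\in O}e(u)/(\epsilon a)$ to the last sum. A bad node $u$ in a clean cluster contributes $|O(u)|<8e(u)\le e(u)/(\epsilon a)$. The sum is therefore at most $2\,\mathrm{OPT}/(\epsilon a)$. ∎

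**Proof of Lemma 3.** Let $m=|O|$. Since $\sum_{u\in O}e(u)\le\epsilon am^2\le\epsilon m^2$, we have:

- (i) $O$ contains at most $\epsilon m^2/2$ non-edges;
- (ii) at most $\epsilon am^2$ edges of $G_t$ leave $O$;
- (iii) at most $8\epsilon m$ nodes of $O$ are bad;
- (iv) some $p\in O$ has $e(p)\le\epsilon m$, and in particular is good.

*Choosing the seed.* Let $P=N(p)$. By (iv), $|P\setminus O|\le\epsilon m$ and $|P|\ge(1-\epsilon)m$, so $m\le1.1|P|$. By (i), the number of non-edges in $P$ is at most
$$\epsilon m^2/2+\epsilon m|P|\le2\epsilon|P|^2.$$
Hence $P$ is in the list at time $t$, and the good node $p$ sees it.

Among the seeds listed at time $t$ that are seen by at least one good node of $O$, let $S$ be the best, and put $s=|S|$. The level of $S$ is at least that of $P$, so
$$s\ge\frac{|P|}{1+\epsilon}\ge(1-2\epsilon)m,\qquad\text{and hence}\qquad m\le1.1s.\tag{1}$$

*The seed nearly equals $O$.* Some good $u\in O$ sees $S$, so by (1),
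$$|S\cap O|\ge|S\cap N(u)|-e(u)\ge s/2-m/8\ge s/3.$$
Each pair with one node in $S\cap O$ and the other in $S\setminus O$ is either a non-edge inside $S$ or an edge leaving $O$. The density of $S$, (ii) and (1) give
$$\frac s3\,|S\setminus O|\le2\epsilon s^2+\epsilon m^2\le\frac{10}{3}\,\epsilon s^2.$$
Using (1) once more, we obtain
$$|S\setminus O|\le10\epsilon s\le s/10\qquad\text{and}\qquad|S\cap O|\ge(1-10\epsilon)s\ge(1-12\epsilon)m.\tag{2}$$
In particular, $|S\cap O|>s/2$.

*The good nodes follow $S$.* Every good $v\in O$ sees $S$, because
$$|N(v)\cap S|\ge|S\cap O|-e(v)\ge 9s/10-m/8\ge s/2.$$
By the choice of $S$, such a node sees no better seed listed by time $t$. So at every time $\tau\le t$ at which $S$ is listed, all good nodes of $O$ that have arrived follow $S$. This includes $\tau=t$.

*The seed is not retired.* Fix any such time $\tau$ and let $F=F_\tau(S)$. We show that $F$ passes both tests of Step 3. All nodes of $S$ have arrived by time $\tau$, so $F$ contains every good node of $S\cap O$. By (2) and (iii),
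$$|F|\ge(1-20\epsilon)m.\tag{3}$$
Every node of $F\setminus O$ sees $S$, so by (2) and (1) it has at least $s/2-s/10\ge m/3$ neighbors in $O$. By (ii),
$$|F\setminus O|\le3\epsilon am.\tag{4}$$

Thus $|F|\le1.03m\le2s$, and the size test is passed. If $m=1$, the same bound gives $|F|\le1$, so $F$ is $\rho$-fair. If $m>1$, the fairness of $O$, (4) and (3) give, for every color $i$,
$$|F\cap V_i|\le a_im+3\epsilon am\le\frac{1+3\epsilon}{1-20\epsilon}\,a_i|F|\le(1+30\epsilon)\,a_i|F|\le(1+\rho)\,a_i|F|.$$
Hence $S$ is not retired at any time $\tau\le t$. ∎
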